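# Anchor stability and the limits of forecasting a replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor regression screens for replicable coefficients by checking that a coefficient stays away from zero for all penalties $\gamma\in[0,1]$. This rule was proposed as a heuristic. We study what it guarantees and how much any other rule could add. We work at the population level, without a sparsity penalty. Environments differ by independent Gaussian mean shifts whose covariance is at most $L$ times the within-environment covariance. The original study has $q$ environments, and a replication pools $m$ new ones. For $m\le q$, the rule with an explicit margin ensures that signs replicate with high probability. This cannot be extended to $m\ge(1+\epsilon)q$. With $L=\log^2q$ and slightly more than $q$ covariates, we construct a coefficient that is asymptotically constant along the entire anchor path, although no method forecasts its sign in the replication asymptotically better than a coin. For all $m\ge(1+\epsilon)q$ and $L\ge1$, with the number of covariates unrestricted, we determine the minimax forecast error up to constant factors in front and in the exponent. It tends to zero if and only if $\sqrt L\log(em/q)=o(\log q)$.

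## 1 Introduction

Two studies of the same question rarely use the same hospitals, batches or time periods. Their regression coefficients can therefore disagree even when sampling error is negligible. A heterogeneous study carries some information about this disagreement, and one would like to use it to decide which findings will hold up elsewhere.

Anchor regression (Rothenhäusler et al., 2021) offers a way to do so. Given covariates $X\in\mathbb R^d$, a response $Y$ and an exogenous anchor $A$, such as an environment label, it computes

$$
b^\gamma=\operatorname*{argmin}_b\ \mathbb E\big[((\mathrm{Id}-P_A)(Y-X^\top b))^2\big]+\gamma\,\mathbb E\big[(P_A(Y-X^\top b))^2\big], \tag{1}
$$

where $P_A$ projects on the linear span of $A$. The value $\gamma=0$ adjusts for the environments, and $\gamma=1$ gives pooled least squares. We call $\gamma\mapsto b^\gamma$ the anchor path.

### 1.1 Replicability of a single coefficient

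Theorem 3 of Rothenhäusler et al. (2021) concerns the case where the whole vector $b^\gamma$ is constant in $\gamma$. Under a projectability condition, least squares then returns this vector after any shift in the span of the training shifts. In their gene expression analysis, the authors use a much weaker requirement. They rank covariates by an $\ell_1$-penalized version of

$$
\underline b_j=\min_{\gamma\in[0,1]}|b_j^\gamma|. \tag{2}
$$

They recommend this *weak anchor stability* for practice and leave its theoretical implications open (their Section 6).

We ask in which replications a large value of (2) protects the sign of a coefficient, and whether a different use of the data could do better. Both answers depend on the number of environments in the replication.

### 1.2 Our contribution

We use the Gaussian random-shift model from Lemma 3 of Rothenhäusler et al. (2021), with unlimited observations in each environment. Let $q$ and $m$ be the numbers of environments in the original study and in the replication. Let $L\ge1$ bound the ratio of between-environment to within-environment variance in every direction.

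For $m\le q$, all standardized coefficients of the replication are close to those at one point of the path over $[0,1]$ (Theorem 1). This justifies (2) in the unpenalized case. The dimension enters only through a logarithm.

Our main results are lower bounds for $m\ge(1+\epsilon)q$, where $\epsilon>0$ is fixed. Theorem 2 constructs two random models with $L=\log^2q$ and $d\approx(1+\epsilon/3)q$. In both, the first coefficient is asymptotically equal to the same positive number for all $\gamma\ge0$. The original studies are asymptotically indistinguishable, and the replications have opposite signs.

Theorem 3 treats all shift strengths. Uniformly over dimensions, the best error for forecasting a standardized coefficient lies between $ce^{-C\chi}$ and $Ce^{-\chi/9}$, where

$$
\chi=\frac{\log q}{\sqrt L\,\log(em/q)} \tag{3}
$$

and the constants depend only on $\epsilon$. In particular, the order $\log^2q$ in Theorem 2 cannot be reduced.

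### 1.3 Related work

Many extensions of anchor regression concern prediction risk under other sets of perturbations (Shen et al., 2023; Londschien, 2026). Kostin et al. (2025) give lower bounds on this risk when an adversary may shift in directions that were not seen in training. Our shifts have the same law in both studies. Unseen directions alone do not explain our lower bounds, since they also occur in the regimes where forecasting succeeds.

Pfister et al. (2021) and Gupta and Rothenhäusler (2021) propose other ways to assess the stability of variables and coefficients. Chamberlain and Leamer (1976) showed that matrix-weighted averages of coefficient vectors can leave their coordinatewise range, which is the mechanism in Example 1.

Theorem 1 adapts the known equivalence between subsampling or sketching and ridge regularization (Patil and Du, 2023; LeJeune et al., 2024). See Cheng and Montanari (2024) for related dimension-free results. We prove the version we need with standard Gaussian tools (Pastur and Shcherbina, 2011).

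The closest work to Theorem 3 concerns explained variance in linear regression with unknown design covariance. Kong and Valiant (2018) combine polynomial approximation with unbiased moment estimates, and our upper bound follows this strategy. Verzelen and Gassiat (2018) rule out consistent estimation when the dimension is polynomially larger than the sample size. Our lower bound applies already when the ratio of the two is a constant arbitrarily close to one, and it captures the order of the exponent.

Like many lower bounds for functionals, it uses moment matching (Lepski et al., 1999). The additional ingredient is a prior that cancels the determinant in the Gaussian likelihood, so that the relevant part of the mixture is exactly conditionally Gaussian. Finally, the question of how far one can extrapolate in the size of a study parallels the unseen-species problem (Orlitsky et al., 2016).

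## 2 Population anchor paths and replication

### 2.1 A model with random shifts

In environment $a$, the vector $(X,Y)$ has covariance $\Sigma_0\succ0$ and mean $\delta^a\in\mathbb R^{d+1}$. We assume

$$
\delta^a\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\qquad 0\preceq\Sigma\preceq L\Sigma_0,\qquad L\ge1. \tag{4}
$$

Such a model arises from centered Gaussian shift interventions in a linear structural equation model, possibly with hidden variables and cycles. The mean over the population of environments is zero, and regressions have no intercept.

The original study reveals $\Sigma_0$ and $\delta^1,\dots,\delta^q$. Its anchor is the environment label, with equal weights. Put $S=q^{-1}\sum_{a\le q}\delta^a(\delta^a)^\top$. The objective in (1) is then

$$
\begin{pmatrix}-b\\1\end{pmatrix}^{\!\top}(\Sigma_0+\gamma S)\begin{pmatrix}-b\\1\end{pmatrix}.
$$

Let $R^\gamma$ be its minimum, which is nondecreasing in $\gamma$. The replication draws $m$ new shifts from (4) and runs pooled least squares. Denote its coefficient vector by $b^{\rm rep}$ and its minimal loss by $R^{\rm rep}$.

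To remove the units of measurement, set $\omega_j=\{(\Sigma_0^{-1})_{jj}(\Sigma_0^{-1})_{YY}\}^{1/2}$ and define the *standardized coefficients*

$$
\theta_j^\gamma=\frac{b_j^\gamma}{\omega_jR^\gamma}=-\frac{[(\Sigma_0+\gamma S)^{-1}]_{jY}}{\omega_j},
\qquad
\theta_j^{\rm rep}=\frac{b_j^{\rm rep}}{\omega_jR^{\rm rep}}. \tag{5}
$$

They lie in $[-1,1]$ and have the same signs as the coefficients. At $\gamma=0$ they are the within-environment partial correlations.

### 2.2 Weak anchor stability: an example

The following example shows why we consider random replications. A single stable coefficient is not protected against a worst-case shift.

**Example 1.** Let $A_1,A_2,\varepsilon_1,\varepsilon_2,\varepsilon_Y$ be independent standard Gaussians, and let

$$
X_1\leftarrow A_1+\varepsilon_1,\qquad X_2\leftarrow A_2+\varepsilon_2,\qquad Y\leftarrow X_1/8+A_2+\varepsilon_Y.
$$

Then $b^\gamma=(1/8,\ \gamma/(1+\gamma))$, so the first coefficient is constant. Now fix $A=(1,-1)/\sqrt2$. This shift belongs to the perturbation set of anchor regression with $\gamma=1$. Least squares on the shifted distribution gives $(-1/8,\ 1/4)$.

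### 2.3 Replicability in studies of at most the same size

**Theorem 1** (Weak anchor stability and replicability). *Assume (4) and $m\le q$. There is a number $\gamma^*\in[0,1]$, depending on $(\Sigma_0,\Sigma,q,m)$, such that for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\max_{j\le d}|\theta_j^{\rm rep}-\theta_j^{\gamma^*}|\le\Delta:=2\sqrt{\frac{L\log(2d/\alpha)}m}+\frac{4L^{3/2}}m .
$$

*On this event, $\operatorname{sign}b_j^{\rm rep}=\operatorname{sign}b_j^1$ for every $j$ with $\underline b_j>\omega_jR^1\Delta$.*

Using fewer environments thus has approximately the same effect as lowering $\gamma$. The minimum in (2) covers the unknown value $\gamma^*$. The theorem needs neither projectability nor stability of the other coefficients, and the new shifts may lie outside the span of the old ones.

## 3 Limits of replicability in larger studies

One might hope to cover $m>q$ by inspecting the path beyond $\gamma=1$. In general this fails, and so does every other method.

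### 3.1 A stable coefficient whose replication cannot be forecast

Given distributions $\Pi_+$ and $\Pi_-$ on covariance matrices, let $\mathbb P_\pm$ denote the law obtained by drawing $\Sigma$ from $\Pi_\pm$ and then drawing both studies with this $\Sigma$.

**Theorem 2** (Impossibility of forecasting the sign). *Fix $\epsilon\in(0,1]$ and let $d=\lceil(1+\epsilon/3)q\rceil+1$. There is $\beta=\beta(\epsilon)>0$ such that, for all large $q$, there are a matrix $\Sigma_0$ and distributions $\Pi_\pm$ on $\{\Sigma:0\preceq\Sigma\preceq(\log q)^2\Sigma_0\}$ with the following properties as $q\to\infty$.*

*(a) Under both $\mathbb P_+$ and $\mathbb P_-$,*
$$\sup_{\gamma\ge0}|b_1^\gamma-\beta|=O_P(q^{-1/2}).$$

*(b) The total variation distance between the laws of $(\delta^1,\dots,\delta^q)$ under $\mathbb P_+$ and $\mathbb P_-$ tends to zero.*

*(c) Uniformly in $m\ge(1+\epsilon)q$,*
$$\mathbb P_+(b_1^{\rm rep}\ge\beta)\to1\qquad\text{and}\qquad\mathbb P_-(b_1^{\rm rep}\le-\beta)\to1.$$

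By (c), someone who knows $\Sigma$ can forecast the sign with probability tending to one. By (b), every rule based on the original study has average error probability $1/2-o(1)$. With Gaussian noise, finite samples can be simulated from $(\Sigma_0,\delta^1,\dots,\delta^q)$. The conclusion therefore also covers penalized estimators and resampling schemes.

In the construction, the shifts of $X_1$ and $Y$ are linked through about $\log q$ unknown directions among the other covariates. Their contributions cancel in a study with $q$ environments. They no longer cancel once the number of environments exceeds the dimension by a constant factor.

### 3.2 The optimal forecast error

Define

$$
\mathcal E(q,m,L)=\inf_{\hat\theta}\ \sup_{d,\ \Sigma_0\succ0,\ 0\preceq\Sigma\preceq L\Sigma_0}\ \mathbb E|\hat\theta-\theta_1^{\rm rep}|,
$$

where $\hat\theta$ is any measurable function of $(\Sigma_0,\delta^1,\dots,\delta^q)$ and may use $m$ and $L$.

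**Theorem 3** (Minimax forecast error). *Fix $\epsilon\in(0,1]$. There are positive constants $c,C,q_0$, depending only on $\epsilon$, such that for all $q\ge q_0$, $m\ge(1+\epsilon)q$ and $L\ge1$,*

$$
c\,e^{-C\chi}\le\mathcal E(q,m,L)\le C\,e^{-\chi/9},
$$

*with $\chi$ as in (3). Along any sequence of such parameters, $\mathcal E\to0$ if and only if $\chi\to\infty$.*

For fixed $L$, consistent forecasts of a larger study exist exactly when $m=q^{1+o(1)}$. For a replication of twice the original size, they exist exactly when $L=o(\log^2q)$.

If $m=2q$ and $L$ is a large constant, the error decays as a power of $q$ with exponent of order $L^{-1/2}$. The parametric rate is then unattainable. By comparison, for $m\le q$ one can run least squares on $m$ of the original environments, and Lemma 1 in the Appendix gives $\mathcal E\le\sqrt{2L/m}$.

## 4 Practical guidance

**Size of a replication.** The relevant size is the number of environments. Under (4), the score (2) with the margin in Theorem 1 protects signs in replications that have at most as many environments as the original study.

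**Larger studies.** When covariates outnumber environments, a flat path need not describe a larger pooled analysis. More observations per environment do not remove the lower bounds.

**Limitations.** The positive results assume Gaussian mean shifts, a known bound $L$ and population quantities within environments. They do not cover the $\ell_1$-penalized score. The lower bounds are worst-case statements, and their main construction needs $d>q$. We have not optimized the constants, and $\beta(\epsilon)$ is small.

## 5 Discussion and outlook

In the random-shift model, the interval $[0,1]$ in weak anchor stability accounts for replications up to the size of the original study. At shift strength $\log^2q$, no procedure extends this range by a fixed factor uniformly over models. Two questions remain open.

**The exact exponent.** The exponents in Theorem 3 differ by a constant factor. We have also not described the transition when $m/q$ decreases to one.

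**Sparse models.** Our construction uses dense shift directions. Sparsity of the shifts might allow forecasts for much larger studies.

## References

R. Bhatia. *Matrix Analysis*. Springer, 1997.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G. Chamberlain and E. Leamer. Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society, Series B*, 38, 1976.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

S. Gupta and D. Rothenhäusler. The s-value: evaluating stability with respect to distributional shifts. arXiv:2105.03067, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

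W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. Kostin, N. Gnecco and F. Yang. Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710, 2025.

D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6, 2024.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

M. Londschien. CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.

A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 2016.

L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

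P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

N. Pfister, E. Williams, J. Peters, R. Aebersold and P. Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics*, 15, 2021.

T. Rivlin. *Chebyshev Polynomials*. Wiley, 2nd edition, 1990.

D. Rothenhäusler, N. Meinshausen, P. Bühlmann and J. Peters. Anchor regression: heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B*, 83, 2021. Numbering refers to arXiv:1801.06229.

X. Shen, P. Bühlmann and A. Taeb. Causality-oriented robustness: exploiting general noise interventions. arXiv:2307.10299, 2023.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

## 6 Appendix

### 6.1 Notation and auxiliary results

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. After multiplying all shifts by the known matrix $\Sigma_0^{-1/2}$, we may assume $\|\Sigma\|\le L$. Let $u$ and $v$ be the unit vectors in the directions $-\Sigma_0^{-1/2}e_j$ and $\Sigma_0^{-1/2}e_Y$. Then (5) becomes

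$$
\theta_j^\gamma=u^\top(I+\gamma S)^{-1}v,\qquad \theta_j^{\rm rep}=u^\top(I+WW^\top)^{-1}v,
$$

where $W$ has $m$ independent $\mathcal N(0,\Sigma/m)$ columns. We use four standard facts.

**(F1)** For smooth $f$, the Gaussian Poincaré inequality gives $\operatorname{Var}f(W)\le(L/m)\,\mathbb E\|\nabla f\|_F^2$. If $\|\nabla f\|_F\le1$ everywhere, then $f(W)-\mathbb Ef(W)$ is sub-Gaussian with variance factor $L/m$ (Boucheron et al., 2013).

**(F2)** Let $G$ be a standard Gaussian matrix with $n$ columns, and let $\Psi\succeq0$. With probability at least $1-2e^{-t^2/2}$, all unit vectors $z$ satisfy

$$
\Big|\,\|\Psi^{1/2}Gz\|-\sqrt{\operatorname{tr}\Psi}\,\Big|\le\|\Psi\|^{1/2}(\sqrt n+1+t).
$$

This is the comparison inequality of Gordon (1985) combined with Gaussian concentration.

**(F3)** Suppose a polynomial of degree at most $n$ is bounded in modulus by one on an interval of length $\lambda$. Then its derivative is bounded by $2n^2/\lambda$ on that interval. Within distance $z$ of the interval, the polynomial is bounded by $(2+4z/\lambda)^n$ (Rivlin, 1990).

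**(F4)** For $\kappa>1$ and $\varrho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, the Chebyshev polynomial $\mathcal T_n$ satisfies $\varrho^n/2\le\mathcal T_n\big(\frac{\kappa+1}{\kappa-1}\big)\le\varrho^n$. Moreover, $\varrho\ge e^{2/\sqrt\kappa}$.

**Lemma 1.** *Let $\|\Sigma\|\le L$ with $L\ge1$. Put $Q=(I+WW^\top)^{-1}$ and*
$$g_m(\Sigma)=m^{-1}\,\mathbb E\operatorname{tr}(I_m+W^\top W)^{-1}.$$

*(a) For unit vectors $u,v$, the variable $u^\top(Q-\mathbb EQ)v$ is sub-Gaussian with variance factor $L/m$.*

*(b) $\|\mathbb EQ-(I+g_m(\Sigma)\Sigma)^{-1}\|\le2L^{3/2}/m$.*

*(c) $g_m(\Sigma)$ is nondecreasing in $m$, and $1-\operatorname{rank}(\Sigma)/m\le g_m(\Sigma)\le1$.*

*Proof.* (a) The gradient of $u^\top Qv$ is $-(Quv^\top QW+Qvu^\top QW)$. Since $\|Q\|\le1$ and $\|QW\|\le1/2$, its Frobenius norm is at most one. Apply (F1).

(b) Write $\hat g=m^{-1}\operatorname{tr}(I_m+W^\top W)^{-1}$ and $g=\mathbb E\hat g$. The gradient of $\hat g$ is $-(2/m)W(I_m+W^\top W)^{-2}$, which has squared Frobenius norm at most $1/m$. Hence $\operatorname{Var}\hat g\le L/m^2$.

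For the $a$-th column $w_a$ of $W$,

$$
\frac{\partial(w_a^\top Qe_j)}{\partial W_{la}}=Q_{lj}-(w_a^\top Qe_l)(w_a^\top Qe_j)-(w_a^\top Qw_a)Q_{lj}.
$$

We have $QWW^\top Q=Q-Q^2$ and $\operatorname{tr}W^\top QW=m(1-\hat g)$. Summing over $a$, Gaussian integration by parts gives

$$
I-\mathbb EQ=\mathbb E[WW^\top Q]=\Sigma\,\mathbb E\big[\hat gQ-(Q-Q^2)/m\big].
$$

Therefore

$$
(I+g\Sigma)^{-1}-\mathbb EQ=(I+g\Sigma)^{-1}\Sigma\,\mathbb E\big[(\hat g-g)Q-(Q-Q^2)/m\big].
$$

The right-hand side has norm at most $L(\sqrt L+1/4)/m$.

(c) Let $\mathcal G_n$ be the Gram matrix of the first $n$ vectors in an i.i.d. $\mathcal N(0,\Sigma)$ sequence. By exchangeability, $g_n(\Sigma)=\mathbb E[(I_n+\mathcal G_n/n)^{-1}]_{11}$. For $m\le n$, the Schur complement formula gives

$$
[(I_n+\mathcal G_n/n)^{-1}]_{11}\ge[(I_m+\mathcal G_m/n)^{-1}]_{11}\ge[(I_m+\mathcal G_m/m)^{-1}]_{11}.
$$

Finally, $W^\top W$ has at least $m-\operatorname{rank}\Sigma$ zero eigenvalues. ∎

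### 6.2 Proof of Theorem 1

The function $\gamma\mapsto\gamma g_q(\gamma\Sigma)$ is continuous and vanishes at zero. By Lemma 1(c), its value at one is at least $g_m(\Sigma)$. Choose $\gamma^*\in[0,1]$ with $\gamma^*g_q(\gamma^*\Sigma)=g_m(\Sigma)$.

Apply Lemma 1 to $(m,\Sigma)$ and to $(q,\gamma^*\Sigma)$. The two deterministic matrices in part (b) coincide. Thus $\theta_j^{\rm rep}-\theta_j^{\gamma^*}$ has mean at most $4L^{3/2}/m$ in absolute value. By independence of the studies, its centered version is sub-Gaussian with variance factor $2L/m$. A union bound over $j$ proves the first claim.

If $\underline b_j>\omega_jR^1\Delta$, the continuous function $b_j^\gamma$ has constant sign on $[0,1]$. Also $|\theta_j^{\gamma^*}|\ge\underline b_j/(\omega_jR^1)>\Delta$. This proves the second claim. ∎

### 6.3 The lower bound construction

We first choose weights that annihilate the powers $t,\dots,t^{k-1}$ but not the function $ht/(1+ht)$.

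**Lemma 2.** *Let $k\ge2$, $L\ge1$ and $t_*>0$. There are $t_1,\dots,t_k\in(0,t_*]$ and real numbers $w_1,\dots,w_k$ such that $\sum_i|w_i|=1$, $\sum_iw_it_i^n=0$ for $1\le n\le k-1$, and, for every $h>0$,*

$$
\sum_iw_i\frac{ht_i}{1+ht_i}\ge\exp\Big\{-\frac{2k}{\sqrt L}-\frac{2L}{ht_*}\Big(1+\frac{2k}{\sqrt L}\Big)\Big\}.
$$

*Proof.* Take the Chebyshev extremal points of $[t_*/(2L),t_*]$,

$$
t_i=t_*\Big\{\frac1{2L}+\Big(1-\frac1{2L}\Big)\sin^2\frac{\pi(i-1)}{2(k-1)}\Big\}.
$$

The Lagrange weights $l_i=\prod_{n\ne i}t_n/(t_n-t_i)$ satisfy $\sum_il_ip(t_i)=p(0)$ for all polynomials of degree less than $k$. Set $w_i=l_i/\sum_n|l_n|$. The first two claims follow.

The sign of $l_i$ is $(-1)^{i-1}$. This is also the value at $t_i$ of the polynomial $\mathcal T_{k-1}\big((t_1+t_k-2t)/(t_k-t_1)\big)$. Hence, by (F4),

$$
\sum_i|l_i|=\mathcal T_{k-1}\Big(\frac{2L+1}{2L-1}\Big)\le\Big(\frac{\sqrt{2L}+1}{\sqrt{2L}-1}\Big)^{k}\le e^{2k/\sqrt L}.
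$$

Next,

$$
p(t)=\frac1{1+ht}\Big\{1-\prod_i\frac{h(t_i-t)}{1+ht_i}\Big\}
$$

is a polynomial of degree $k-1$ with $p(t_i)=1/(1+ht_i)$. Since $\sum_il_i=1$,

$$
\sum_il_i\frac{ht_i}{1+ht_i}=1-p(0)=\prod_i\frac{ht_i}{1+ht_i}\ge\exp\Big\{-\sum_i\frac1{ht_i}\Big\}.
$$

Finally, $t_i\ge\frac{t_*}{2L}\{1+L(i-1)^2/k^2\}$. Comparison with an integral gives $\sum_i1/t_i\le(2L/t_*)(1+2k/\sqrt L)$. ∎

**Proposition 1.** *Fix $\epsilon\in(0,1]$. There is $C_0=C_0(\epsilon)>0$ with the following property. Suppose that $D$ is an integer and*

$$
1\le L\le\log^2q,\qquad(1+\epsilon/3)q\le D\le(1-\epsilon/4)m-2,
$$

$$
\mu:=\exp\Big\{-C_0\Big(1+\frac{\log q}{\sqrt L\log(eD/q)}\Big)\Big\}\ge q^{-1/4}.
$$

*Let $d=D+1$ and $\Sigma_0=I$. For large $q$ there is a distribution $\Pi_+$ on $\{\Sigma:0\preceq\Sigma\preceq LI\}$, not depending on $m$, for which the following hold. Here $\Pi_-$ is the image of $\Pi_+$ under a sign change of the $X_1$ coordinate, and the limits as $q\to\infty$ are uniform in $L,D,m$.*

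*(a) $\sup_{\gamma\ge0}|b_1^\gamma|=O_P(q^{-1/2})$ under $\mathbb P_\pm$.*

*(b) The laws of the original study under $\mathbb P_+$ and $\mathbb P_-$ have total variation distance $o(1)$.*

*(c) $\mathbb P_\pm(\pm\theta_1^{\rm rep}\ge\mu)\to1$.*

*Proof.* All constants depend only on $\epsilon$. By symmetry, it suffices to prove (a) and (c) under $\mathbb P_+$.

**Step 1: the prior.** Put $\nu=D-q\ge\epsilon q/3$. Call $s>0$ *regular* if $|\sqrt s-\sqrt D|\le(1+\epsilon/10)\sqrt q$. Since $(1+\epsilon/10)^2<1+\epsilon/3$, every regular $s$ satisfies $s\ge cD$ and $|\nu-s|\le C\sqrt{qD}$. We can thus fix $c_1\in(0,1]$ such that

$$
\Big|\frac{\nu-s}s\,t+\frac qs\,t^2\Big|\le\frac12
\quad\text{for all regular }s\text{ and complex }|t|\le c_1\sqrt{D/q}. \tag{6}
$$

Apply Lemma 2 with

$$
t_*=c_1/e,\qquad k=1+\Big\lceil\frac{2\log q}{\log(eD/q)}\Big\rceil\le2+2\log q.
$$

Define

$$
T=\operatorname{diag}(t_1,\dots,t_k),\qquad H=T^{-1}-I\succ0,\qquad\Lambda=\nu I+qT.
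$$

Let $K\in\mathbb R^{k\times2}$ have rows $\sqrt{|w_i|}\,(1,\operatorname{sign}w_i)$. Both columns of $K$ are unit vectors. Draw $F\in\mathbb R^{D\times k}$ from the density

$$
\pi(F)\propto\det(I_D+FHF^\top)^{-q/2}\exp\{-\tfrac12\operatorname{tr}(F\Lambda F^\top)\}. \tag{7}
$$

It is integrable because the determinant is at least one. Given $F$, generate a shift as

$$
\zeta\sim\mathcal N\big(0,(I_D+FHF^\top)^{-1}\big),\qquad
x=K^\top F^\top\zeta+L^{-1/2}\xi,\qquad
\delta=\sqrt{L/6}\,(x,\zeta),
$$

with independent $\xi\sim\mathcal N(0,I_2)$. The two coordinates of $x$ belong to $(X_1,Y)$, and $\zeta$ belongs to the other $D$ covariates. Let $\Sigma$ be the covariance of $\delta$ given $F$.

Write $\Gamma=F^\top F$ and $\mathcal F=\{\|\Gamma-I\|\le q^{-1/3}\}$. On $\mathcal F$ we have $\|FK\|^2\le4$, so $\|\Sigma\|\le(L/6)(5+1/L)\le L$. We define $\Pi_+$ as the law of $\Sigma$ given $\mathcal F$.

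**Step 2: $\mathcal F$ has probability $1-o(1)$.** Under (7), the density of $\Gamma$ is proportional to

$$
(\det\Gamma)^{(D-k-1)/2}\det(I+H\Gamma)^{-q/2}e^{-\operatorname{tr}(\Lambda\Gamma)/2}.
$$

Relative to the Wishart law with $\nu$ degrees of freedom and mean $I_k$, it is therefore proportional to $\exp\{\frac q2(\Phi(\Gamma)-\Phi(I))\}$, where

$$
\Phi(\Gamma)=\log\det\Gamma-\log\det(I+H\Gamma)-\operatorname{tr}(T\Gamma).
$$

The first two terms together are the log-determinant of

$$
(\Gamma^{-1}+H)^{-1}=H^{-1}-H^{-1}(\Gamma+H^{-1})^{-1}H^{-1},
$$

which is operator concave in $\Gamma$. Hence $\Phi$ is concave. Its gradient at $I$ is $(I+H)^{-1}-T=0$, so $\Phi\le\Phi(I)$.

In the other direction, bound the convex function $-\log\det(I+H\Gamma)$ below by its tangent at $I$. For $\|\Gamma-I\|\le1/2$ this gives

$$
\Phi(\Gamma)-\Phi(I)\ge\log\det\Gamma-\operatorname{tr}(\Gamma-I)\ge-\|\Gamma-I\|_F^2.
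$$

Under the Wishart law, $\mathbb E\|\Gamma-I\|_F^2=k(k+1)/\nu$. For large $q$, we thus have $\|\Gamma-I\|_F^2\le4k^2/\nu\le1/4$ with probability at least $1/2$. The normalized relative density is consequently at most $2\exp(2qk^2/\nu)=\exp\{O(\log^2q)\}$.

By (F2), the Wishart probability of $\mathcal F^c$ is at most $2\exp(-cq^{1/3})$. It follows that $\pi(\mathcal F^c)=o(1)$. We may therefore prove (a) and (b) under the unconditioned prior (7).

**Step 3: the law of the original study.** Collect the $q$ draws of $\zeta$ and $x$ in the rows of $Z\in\mathbb R^{q\times D}$ and $\mathbf x\in\mathbb R^{q\times2}$. The determinant in (7) cancels the one in the likelihood. The joint density of $(F,Z)$ is proportional to

$$
\exp\big\{-\tfrac12\big[\|Z\|_F^2+\operatorname{tr}(F\Lambda F^\top)+\operatorname{tr}(HF^\top Z^\top ZF)\big]\big\}.
$$

Take a singular value decomposition $Z=\sum_{a\le q}\sqrt{s_a}\,o_ar_a^\top$ with $s_1\le\dots\le s_q$. Given $Z$, the vectors $F^\top r_a$ are independent with laws $\mathcal N(0,(\Lambda+s_aH)^{-1})$. The vectors $y_a=\mathbf x^\top o_a\in\mathbb R^2$ are hence conditionally independent with laws $\mathcal N(0,V(s_a))$, where

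$$
V(s)=L^{-1}I_2+K^\top\operatorname{diag}\big(\psi_s(t_i)\big)K,\qquad
\psi_s(t)=\frac{t}{1+\frac{\nu-s}st+\frac qst^2}.
$$

In particular,

$$
V_{12}(s)=\sum_iw_i\psi_s(t_i),\qquad V_{11}(s)=V_{22}(s)\ge L^{-1}+|V_{12}(s)|.
$$

Given $F$, the covariance of $\zeta$ has norm at most one and trace in $[D-k,D]$. By (F2) with $t=q^{1/4}$, all $s_a$ are regular with probability $1-o(1)$.

For regular $s$, inequality (6) and Cauchy's estimate bound the $n$-th Taylor coefficient of $\psi_s(t)/t$ by $2(c_1\sqrt{D/q})^{-n}$. The weights annihilate $t,\dots,t^{k-1}$. Therefore

$$
|V_{12}(s)|\le2t_*\sum_{n\ge k-1}\big(e\sqrt{D/q}\big)^{-n}\le2(eD/q)^{-(k-1)/2}\le\frac2q. \tag{8}
$$

Also $V_{11}(s)\le1+2t_*\le2$.

**Step 4: proof of (b).** The sign change leaves the law of $Z$ unchanged and replaces $V_{12}$ by $-V_{12}$. For one $y_a$, the Kullback–Leibler divergence between the two conditional laws is

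$$
\frac{2V_{12}^2}{V_{11}^2-V_{12}^2}\le2L^2V_{12}^2.
$$

If all $s_a$ are regular, then (8) and Pinsker's inequality bound the conditional total variation distance by $2L/\sqrt q=o(1)$. Averaging over $Z$ proves (b).

**Step 5: proof of (a).** Put $\lambda=\gamma L/(6q)$. The Schur complement of $I+\gamma S$ on the coordinates $(X_1,Y)$ is

$$
M^\gamma=I_2+\lambda\,\mathbf x^\top(I+\lambda ZZ^\top)^{-1}\mathbf x=I_2+\sum_a\frac{\lambda}{1+\lambda s_a}y_ay_a^\top.
$$

We have $b_1^\gamma=M^\gamma_{12}/M^\gamma_{11}$ and $M_{11}^\gamma\ge1$. The weights in the sum are nonincreasing in $a$ and lie in $[0,1/s_1]$. Summation by parts gives

$$
\sup_{\gamma\ge0}|b_1^\gamma|\le\frac1{s_1}\max_{n\le q}\Big|\sum_{a\le n}y_{a1}y_{a2}\Big|.
$$

Condition on $Z$ with all $s_a$ regular. The summands are independent, with means at most $2/q$ in absolute value and variances at most $8$. Kolmogorov's maximal inequality shows that the maximum is $O_P(\sqrt q)$. Since $s_1\ge cq$, claim (a) follows.

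**Step 6: proof of (c).** Fix $F\in\mathcal F$. Lemma 1(c) gives $g:=g_m(\Sigma)\in[\epsilon/4,1]$. Put $h=gL/6$. The Schur complement of $I+g\Sigma$ on $(X_1,Y)$ is

$$
M=(1+g/6)I_2+K^\top N(\Gamma)K,
$$

where

$$
N(\Gamma)=hF^\top\{(1+h)I+FHF^\top\}^{-1}F=h\{(1+h)\Gamma^{-1}+H\}^{-1}.
$$

Note that $N(I)=\operatorname{diag}(ht_i/(1+ht_i))\preceq I$. By monotonicity of the matrix inverse,

$$
(1-q^{-1/3})N(I)\preceq N(\Gamma)\preceq(1+q^{-1/3})N(I).
$$

Consequently $1\le\det M\le16$ and

$$
M_{12}\ge\sum_iw_i\frac{ht_i}{1+ht_i}-q^{-1/3}.
$$

We have $2L/(ht_*)\le48/(\epsilon t_*)$ and $k/\sqrt L\le2+2\log q/(\sqrt L\log(eD/q))$. By Lemma 2, we can choose $C_0(\epsilon)$ so that the sum is at least $64\mu$. For large $q$,

$$
-[(I+g\Sigma)^{-1}]_{1Y}=M_{12}/\det M\ge2\mu.
$$

By Lemma 1, $\theta_1^{\rm rep}$ differs from the left-hand side by $O_P(\log q/\sqrt q)$, uniformly in $F\in\mathcal F$. This is $o_P(\mu)$, which proves (c). ∎

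### 6.4 Proof of Theorem 2

Apply Proposition 1 with $D=\lceil(1+\epsilon/3)q\rceil$ and $L=\log^2q$. Then $\mu\ge e^{-2C_0}=:2\beta$. Since $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, the conditions hold for large $q$ and every $m\ge(1+\epsilon)q$. As $\Sigma_0=I$, we have $\omega_1=1$ and $R^{\rm rep}\ge1$. Thus $\pm b_1^{\rm rep}\ge2\beta$ with $\mathbb P_\pm$-probability tending to one.

Now replace $Y$ by $Y+\beta X_1$ in both models. This invertible linear map preserves the inequality $\Sigma\preceq L\Sigma_0$ and total variation distances. It adds $\beta$ to $b_1^{\rm rep}$ and to every $b_1^\gamma$. All three claims follow. ∎

### 6.5 Proof of the lower bound in Theorem 3

We first show that $\mathcal E\ge c/\sqrt q$. Take $d=1$, $\Sigma_0=I$ and

$$
\Sigma_\pm=\frac12\begin{pmatrix}1&\pm\rho\\\pm\rho&1\end{pmatrix},\qquad\rho=\frac1{4\sqrt q}.
$$

The two original studies have Kullback–Leibler divergence $2q\rho^2/(1-\rho^2)\le2/15$, and hence total variation distance below $1/2$. Lemma 1 with $L=1$ and $g\ge1/2$ gives $\pm\mathbb E_\pm\theta_1^{\rm rep}\ge\rho/9-2/m\ge c/\sqrt q$. By independence and Jensen's inequality,

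$$
\mathbb E|\hat\theta-\theta_1^{\rm rep}|\ge\mathbb E|\hat\theta-\mathbb E\theta_1^{\rm rep}|.
$$

Under one of the two models, $\hat\theta$ fails to have the correct sign with probability at least $1/4$. This proves $\mathcal E\ge c/\sqrt q$.

Now suppose $L\le\log^2q$, and take $D=\lfloor(1-\epsilon/4)m\rfloor-2$. For large $q$, this choice satisfies the bounds on $D$ in Proposition 1, and $D\ge m/2$. Thus $\log(em/q)\le2\log(eD/q)$ and $\mu\ge e^{-C_0(1+2\chi)}$.

If $\mu\ge q^{-1/4}$, part (b) of the proposition gives $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1-o(1)$ for every forecast. Together with part (c), this yields $\mathcal E\ge\mu/4$. If $\mu<q^{-1/4}$, then $\mathcal E\ge c/\sqrt q\ge c\mu^2$. Either way, $\mathcal E\ge ce^{-C\chi}$.

Finally, $\mathcal E$ is nondecreasing in $L$, and $\chi\le1$ at $L=\log^2q$. So $\mathcal E$ is bounded below by a positive constant for all $L\ge\log^2q$. ∎

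### 6.6 Proof of the upper bound in Theorem 3

The zero forecast has error at most one, so we may assume $\chi\ge2$. Then $L\le\log^2q$, and

$$
k=\Big\lfloor\frac{\log q}{2\log(em/q)}\Big\rfloor
$$

satisfies $1\le k\le\log q$ and $k/\sqrt L\ge\chi/2-1$. We use the whitened notation of Section 6.1.

**Step 1: locating the spectrum of the replication.** Put $\tau=\operatorname{tr}\Sigma/m$ and $r=\|\delta^q\|/\sqrt m$. For $\tau>0$,

$$
\mathbb E(r-\sqrt\tau)^2\le\operatorname{Var}(r^2)/\tau\le2L/m.
$$

Hence $|r-\sqrt\tau|\le\sqrt L$ with probability at least $1-2/m$, which also holds when $\tau=0$. Until the last step, we condition on a value of $\delta^q$ with this property. Set

$$
J=[s_-,s_+]=[(r-4\sqrt L)_+,\ r+4\sqrt L].
$$

Let $s_1,\dots,s_m$ be the square roots of the eigenvalues of $W^\top W$, and put $\Xi=L^{-1/2}\max_i\operatorname{dist}(s_i,J)$. By (F2), $\mathbb P(\Xi>t)\le2e^{-m(1+t)^2/2}$ for $t\ge0$.

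Define $\Upsilon=1$ if $\Xi=0$, and $\Upsilon=(2+\Xi)^{2k}$ otherwise. For large $q$,

$$
\mathbb E[\Upsilon^2\,1_{\Xi>0}]\le2\sum_{n\ge0}(3+n)^{4k}e^{-m(1+n)^2/2}\le1/m. \tag{9}
$$

**Step 2: polynomial approximation.** Since $s_+\le s_-+8\sqrt L$, we have $(1+s_+^2)/(1+s_-^2)\le81L$. Let $P$ be the Chebyshev polynomial of degree $k$ for the interval $[s_-^2,s_+^2]$, normalized by $P(-1)=1$. By (F4), $|P|\le\min\{1,2e^{-2k/(9\sqrt L)}\}$ on this interval. Define the degree-$k$ polynomial $p$ and the statistic $U_m$ by

$$
p(z)=\frac{1+zP(z)}{1+z},\qquad U_m=u^\top p(WW^\top)v.
$$

The difference $p(z)-1/(1+z)=zP(z)/(1+z)$ vanishes at zero. The polynomial $f(s)=p(s^2)$ is bounded by one on $J$, so $|U_m|\le\Upsilon$ by (F3). With (9), we obtain

$$
\mathbb E|U_m-\theta_1^{\rm rep}|\le2e^{-2k/(9\sqrt L)}+2/m. \tag{10}
$$

**Step 3: the variance of $U_m$.** On $J$, fact (F3) gives $|f'|\le2k^2$. The polynomial

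$$
\frac{f(s)-f(0)}s=\frac{s\,(P(s^2)-1)}{1+s^2}
$$

is bounded by one there. Apply the growth bound in (F3) to these two polynomials, and recall that $f$ is even. It follows that all first divided differences of $f$ on $\{0,\pm s_1,\dots,\pm s_m\}$, including derivatives, are at most $2k^2\Upsilon$ in absolute value.

This set contains the spectrum of

$$
\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},
$$

and $p(WW^\top)$ is the upper left block of $f(\mathcal W)$. In an eigenbasis of $\mathcal W$, the derivative of $f(\mathcal W)$ acts by entrywise multiplication with the divided differences (Bhatia, 1997, Chapter V). Hence $\|\nabla_WU_m\|_F^2\le8k^4\Upsilon^2$. By (F1) and (9),

$$
\operatorname{Var}U_m\le16k^4L/m. \tag{11}
$$

**Step 4: passing from $m$ environments to $q-1$.** Expand the powers of $WW^\top$ in $U_m$. Each term involves at most $k$ distinct shifts. Divide each term equally among the $k$-subsets of environments that contain its indices. This writes $U_m$ as a U-statistic of order $k$, with a symmetric polynomial kernel that depends only on $u,v,p$ and $m$.

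Let $\widehat U$ be the U-statistic with the same kernel, computed from $\delta^1,\dots,\delta^{q-1}$. It has the same mean as $U_m$.

By Hoeffding (1948), a U-statistic with this kernel on $n$ observations has variance $\sum_{i=1}^k\binom ki^2\binom ni^{-1}\sigma_i^2$, where the numbers $\sigma_i^2\ge0$ do not depend on $n$. For $i\le k$ and large $q$,

$$
\binom mi\Big/\binom{q-1}i\le\Big(\frac m{q-k}\Big)^k\le(em/q)^k\le\sqrt q.
$$

Together with (11), this gives

$$
\operatorname{Var}\widehat U\le\sqrt q\,\operatorname{Var}U_m\le16\,q^{-1/2}\log^6q. \tag{12}
$$

**Step 5: conclusion.** Let $\hat\theta$ be $\widehat U$ clipped to $[-1,1]$. Clipping cannot increase the error, and the exceptional event in Step 1 contributes at most $4/m$. By (10), (11) and (12),

$$
\mathbb E|\hat\theta-\theta_1^{\rm rep}|\le2e^{-2k/(9\sqrt L)}+Cq^{-1/5}.
$$

Since $k/\sqrt L\ge\chi/2-1$ and $\chi\le\log q$, the right-hand side is at most $Ce^{-\chi/9}$. ∎
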